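# Two-Sided Coverage for Byzantine-Robust Federated RAG via Resilient Monotone Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction makes two promises: its answer set contains the correct answer with at least a chosen probability, and with hardly more. In federated retrieval-augmented generation (RAG), a hub builds that set from scores sent by $K$ nodes. Up to $A$ of them may lie, during calibration and again when a question is answered. Existing rules for this setting keep only the first promise, and on some score distributions one liar makes them return every answer. We ask how much of the second promise can be kept. Suppose the hub may depart by $W$ from the cutoff that the honest nodes' mean score would set. We prove that the least possible overcoverage is of order $A/(KW)$ for every $W$ between $4A/K$ and $1/\log^2K$. The lower bound holds even for randomized rules. The upper bound is attained by a deterministic monotone rule with polynomially many calibration questions. It rests on a new theorem about collective coin flipping. For every joint law with continuous marginals, some monotone function of the $K$ scores is exactly uniform, and no $b$ nodes can shift its distribution by more than $O(b\log^2K/K)$. This is the rate Ajtai and Linial obtained for independent inputs, with independence removed altogether.

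## 1 Introduction

An answer set is useless if an attacker can fill it with every candidate. Split conformal prediction normally limits such waste: with $n$ calibration examples and continuous scores, its coverage lies between $1-\alpha$ and $1-\alpha+1/(n+1)$ (Lei et al., 2018).

Dubey, Guha and Huo (2026) extended the lower bound to a federation in which all nodes score the same questions and an unknown group of *Byzantine* nodes misreports in both phases. Their *fixed-set* rule is the smallest that always contains the *honest-mean oracle*, the conformal set of the honest nodes' average score. It comes with no upper bound on coverage. In one of their experiments, two nodes out of sixteen raise its mean size to 3.99 of four answers, while the oracle keeps 1.71.

The difficulty is that $A$ nodes can move the mean score by $A/K$, and the whole distribution of the mean may fit in an interval of that length. Medians and trimmed means do not help (Proposition 4.5). We need an aggregator that few nodes can move *relative to its own distribution*. For independent inputs, such *resilient functions* are known from collective coin flipping (Ben-Or and Linial, 1985; Ajtai and Linial, 1993). Nodes that score the same question, however, can be dependent in any way.

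We make three contributions.

1. *Resilient aggregation without independence.* Every joint law with continuous marginals has a monotone aggregator with the Ajtai–Linial resilience (Theorem 4.1).
2. *Coverage controlled from both sides.* The hub can learn a resilient rule from corrupted reports. When $A=o(K/\log^2K)$, its overcoverage, its distance in score from the oracle, and the share of answers the liars can alter all tend to zero together (Theorem 4.2).
3. *The price of following the oracle.* Overcoverage times distance from the oracle must be at least of order $A/K$, and our rule attains this (Theorem 4.3, Corollary 4.4).

## 2 Problem formulation

**Federation.** Node $i\in[K]$ has a frozen score $s_i(x,y)\in[0,1]$ for question $x$ and each of $M$ candidates $y$. Smaller scores favor inclusion. Write $s(x,y)\in[0,1]^K$ for the score vector. The calibration examples $(X_j,Y_j)$, $j\in[n]$, and a fresh example $(X,Y)$ are i.i.d., and $U=s(X,Y)$. A quantizer used in both phases can be absorbed into $s_i$. Upper bounds on coverage need some control of ties.

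**Assumption 2.1.** For all $i$ and $y$, neither $s_i(X,Y)$ nor $s_i(X,y)$ has an atom of mass above $1/K$.

**Coalitions.** A coalition is a set $B\subseteq[K]$, and $\mathcal H=[K]\setminus B$ is its honest complement. Write $w\sim_Bu$ if $w,u\in[0,1]^K$ agree on $\mathcal H$. A calibration transcript $V=(v_j(y))$ is *admissible* for $B$ if $v_j(y)\sim_Bs(X_j,y)$ for all $j,y$. The hub knows only that $|B|\le A$, where $A\ge1$.

Let $\bar w$ and $\bar w_{\mathcal H}$ be the means of $w$ over $[K]$ and $\mathcal H$. Let $R_{(k)}$ be the $k$th smallest of the honest means of $s(X_j,Y_j)$, $j\in[n]$. The oracle keeps a candidate with reports $w$ when $\bar w_{\mathcal H}\le R_{(k)}$.

**Rules.** A rule maps the transcript and calibration labels to a Borel function $\phi:[0,1]^K\to[0,1]$. It keeps a candidate with query reports $w$ with probability $\phi(w)$. The rule is *deterministic* if $\phi$ is the indicator of a region $S$. It is also *monotone* if $S$ is a lower set, so that lowering a score never removes a candidate. With $\phi$ held fixed, the extreme coverages that $B$ can produce are

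$$\underline c_B=\mathbb E\inf_{w\sim_BU}\phi(w),\qquad \overline c_B=\mathbb E\sup_{w\sim_BU}\phi(w).$$

**Problem statement.** Fix $0<\alpha\le1/2$, $0<\delta<1/2$, and a rank $k\le(1-\alpha/2)n$. Consider two requirements:

- (i) $1-\alpha\le\underline c_B\le\overline c_B\le1-\alpha+\Delta$.
- (ii) $\phi(w)=1$ if $\bar w_{\mathcal H}\le R_{(k)}-W$, and $\phi(w)=0$ if $\bar w_{\mathcal H}>R_{(k)}+W$.

A rule has *overcoverage $\Delta$ and width $W$* if, under every law obeying Assumption 2.1, with probability at least $1-\delta$ over the calibration examples, both hold simultaneously for all $|B|\le A$ and all admissible transcripts.

Fixed-set satisfies (ii) with $W=2A/(K-A)$ (Dubey et al., 2026, Theorem 4.4), but its coverage can be driven to one. Let all scores be uniform on $[\frac12,\frac12+\frac1{2K}]$, and let one node report truthfully at calibration and $0$ at the query. Every candidate then has $\bar w<1/2$, which is below the all-node cutoff. Fixed-set therefore keeps every candidate, and so do its two relaxations.

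## 3 Proposed method: resilient bisection

The rule follows the mean score except in a narrow zone around the cutoff. It divides that zone by cuts that small coalitions can rarely cross.

Put

$$d=\lceil\log_2K\rceil,\qquad \sigma=\frac1{10^4d^2},\qquad \kappa=\frac1{\sigma K}=O\Big(\frac{\log^2K}K\Big).$$

For $K$ below an absolute constant $K_0$, we instead put $\kappa=1$ and make no cuts. Let $u^{B\to0}$ and $u^{B\to1}$ be $u$ with the coordinates in $B$ set to $0$ or $1$. For a lower set $S$, coalition $B$ can change the decision exactly on

$$\partial_BS=\{u:u^{B\to0}\in S,\ u^{B\to1}\notin S\}.$$

### 3.1 One resilient cut

For a law $\mu$ on $\{0,1\}^K$ and a nondecreasing Boolean function $f$, define

$$I_B(f)=\mu\{z:f(z^{B\to0})\ne f(z^{B\to1})\},\qquad \theta(f)=\min\{\mu(f=0),\mu(f=1)\}.$$

A *vote* is a function $\mathbf 1\{\sum_{i\in T}z_i\ge t\}$ with $T\subseteq[K]$.

**Lemma 3.1 (Cut lemma).** *Let $K\ge K_0$, and let $\mu$ be any law on $\{0,1\}^K$ with $|\mu\{z_i=1\}-\frac12|\le\sigma$ for all $i$. Some nondecreasing $f$ satisfies*

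$$\theta(f)\ge\frac1{8K^2},\qquad I_B(f)\le\kappa|B|\,\theta(f)\quad\text{whenever }|B|\le\sigma K.\tag{1}$$

*Moreover, $f$ is either a vote, or a depth-three formula with at most $K^3$ leaves and $\theta(f)\ge1/10$.*

The proof is a dichotomy. If no vote works, every subset sum of the bits is tightly concentrated, so two samples from $\mu$ overlap about as much as two uniform strings do. This is far weaker than independence, yet it is enough for a random formula to resist all small coalitions at once.

### 3.2 The bisection step

Let $\nu$ be a law on $[0,1]^K$ whose marginals have no atom above $\gamma$. Let $S^-\subseteq S^+$ be lower sets whose *zone* $Z=S^+\setminus S^-$ has $\nu(Z)>\gamma/\sigma$.

Take a median $m_i$ of $u_i$ under $\nu(\cdot\mid Z)$ and set $z_i(u)=\mathbf 1\{u_i>m_i\}$. Under $\nu(\cdot\mid Z)$, each bit has mean in $[\frac12-\sigma,\frac12]$, so Lemma 3.1 gives a cut $f$ for the law of $z(u)$. Form the lower set

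$$S'=S^-\cup\{u\in S^+:f(z(u))=0\}.$$

One *step* replaces either $S^-$ or $S^+$ by $S'$.

### 3.3 The calibrated rule

Given $W$, set

$$\varepsilon=\frac\alpha{2K},\qquad k=\lceil n(1-\alpha+\varepsilon)\rceil,\qquad \Gamma=\frac{50A}{KW}+\kappa A.$$

1. **Screen ties.** Flag a node if it gives the correct answer, or some fixed candidate, one value on more than $2n/K$ examples. Overwrite all of a flagged node's reports on example $j$ by $j/n$, for every $j$.
2. **Form empirical laws.** Let $\nu_1$ be the empirical law of the $n$ vectors $v_j(Y_j)$, and $\nu_2$ that of all $nM$ vectors $v_j(y)$. Put $\nu=(\nu_1+\nu_2)/2$, so that we may take $\gamma=2/K$.
3. **Bracket the cutoff.** Let $\hat q$ be the $k$th smallest all-node mean of the $v_j(Y_j)$. Choose $t^-\in[\hat q-\frac W2,\hat q-\frac W4]$ and $t^+\in[\hat q+\frac W4,\hat q+\frac W2]$ with
$$\nu\{|\bar u-t^\pm|\le A/K\}\le\frac{25A}{KW}.\tag{2}$$
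Start from $S_0^\pm=\{u:\bar u\le t^\pm\}$.
4. **Bisect.** While $\nu(Z)>2\kappa$, take a step. Replace $S^-$ if $\nu_1(S')\le k/n+2\Gamma$, and $S^+$ otherwise. Return the final $S=S^+$.

Membership in $S$ can be evaluated in time polynomial in $K$, without enumerating coalitions.

## 4 Theoretical guarantees: resilience, coverage, and optimality

The guarantees address three questions. Does a resilient aggregator always exist? Can the hub learn one from corrupted reports? Could another rule do better?

### 4.1 Every joint law has a resilient aggregator

**Theorem 4.1 (Ajtai–Linial resilience without independence).** *Let $U\in[0,1]^K$ have continuous marginals and arbitrary dependence. There is a coordinatewise nondecreasing $F:[0,1]^K\to[0,1]$ such that, for every $B\subseteq[K]$ and $t\in(0,1)$,*

$$t-\kappa|B|\le\mathbb P\{F(U^{B\to1})\le t\}\le\mathbb P\{F(U^{B\to0})\le t\}\le t+\kappa|B|.$$

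*In particular, $F(U)$ is exactly uniform.*

A coalition may thus know $F$, see every honest score, and report anything. The output still stays within Kolmogorov distance $O(|B|\log^2K/K)$ of uniform. One aggregator serves all levels and all coalition sizes.

### 4.2 Two-sided coverage under arbitrary reports

**Theorem 4.2 (Finite-sample guarantee).** *There is an absolute constant $C$ such that the following holds. Let $4A/K\le W\le1$ and*

$$n\ge C\alpha^{-2}K^2\{K^4\ln(n+1)+\ln(M/\delta)\}.\tag{3}$$

*The deterministic monotone rule of Section 3.3 has width $W$ and overcoverage*

$$9\Gamma=O\Big(\frac AK\Big(\frac1W+\log^2K\Big)\Big).$$

*On the same event, $\frac1M\sum_y\mathbb P\{s(X,y)\in\partial_BS\}\le3\Gamma$ for all $|B|\le A$ and all admissible transcripts.*

The last bound covers wrong answers too. Whatever the coalition did during calibration, its query reports can add or remove at most $3\Gamma M$ answers on average.

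### 4.3 Following the oracle forces overcoverage

**Theorem 4.3 (Lower bounds).** *Let $A\le K/4$. Suppose a rule has overcoverage $\Delta$ and width $W$, at any sample size.*

1. *If $W\le1/4$, then $\Delta\ge\dfrac{\alpha A}{11(3A+KW)}$, even for a randomized rule.*
2. *If the rule is deterministic, then $\Delta\ge c\,\alpha\frac AK\ln\frac KA$ for an absolute $c>0$.*
3. *For each $\eta\in(0,1/2)$ there is $C_\eta$ such that, if the rule is deterministic and $A\ge C_\eta K/\sqrt{\log K}$, then $\Delta\ge\alpha-\eta$.*

Parts 2 and 3 are short consequences of theorems of Bourgain et al. (1992) and Chattopadhyay and Gurumukhani (2026). Part 1, together with Theorem 4.2, determines the trade-off.

**Corollary 4.4 (Optimal trade-off).** *Assume (3), take $k$ as in Section 3.3, and let $4A/K\le W\le\min\{1/4,\,1/\log_2^2K\}$. The least overcoverage $\Delta^\star$ at width $W$ satisfies*

$$\frac\alpha{20}\cdot\frac A{KW}\le\Delta^\star\le C'\frac A{KW}$$

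*for an absolute $C'$. This holds both over all rules and over deterministic monotone rules.*

At the width of fixed-set, $W\asymp A/K$, every rule suffers constant overcoverage. Its weakness therefore comes from following the oracle so closely. In the stated range, a wider zone reduces overcoverage proportionally, and randomization improves only the constant at fixed $\alpha$.

### 4.4 Symmetric aggregators fail against one node

**Proposition 4.5.** *For every $K\ge2$ there is a law of $U$ with uniform marginals under which every permutation-invariant lower set with $\underline c_{\{1\}}\ge1-\alpha$ has $\overline c_{\{1\}}\ge1-\alpha^2$.*

At a 90% target, one node can push any threshold on the mean, the median, a trimmed mean or an order statistic to 99%, however large the federation is. A resilient monotone rule must treat nodes asymmetrically.

## 5 Discussion and conclusion

The upper half of the conformal guarantee survives Byzantine nodes once the hub is allowed to depart slightly from the oracle. Its cost is $A/(KW)$, whatever the dependence among the nodes.

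These are results about rates. The constants and the sample size (3) are unoptimized, and the overcoverage bound says nothing at $K=16$. For $W>1/\log^2K$, our bounds for deterministic rules differ by a factor of at most order $\log^2K/\log(K/A)$. A practical version for small federations remains to be found.

## Appendix roadmap

Appendix A discusses earlier work and Appendix B states the published results we use. Appendices C–E prove the cut lemma, the upper bounds, and the lower bounds.

## A Extended related work and novelty boundary

**Byzantine conformal prediction.** The two-phase threat model, aligned calibration, the oracle and the notion of width come from Dubey et al. (2026). Their lower coverage bound is marginal, holds for every $n$, and needs only exchangeability. Ours is conditional on calibration, in the sense of Vovk (2012), and needs i.i.d. data, a fresh query and (3). In return it is two-sided, and the coalition may be chosen after seeing the calibration data. Rob-FCP (Kang et al., 2024) has two-sided bounds, but like PRISM-FCP (Lari et al., 2026) it trusts the query score.

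**Resilient functions.** Ajtai and Linial (1993) resist coalitions of size $\Omega(K/\log^2K)$ on independent fair bits. Chattopadhyay and Zuckerman (2019) and Meka (2017) gave explicit monotone constructions, which tolerate polylogarithmic-wise independence. Ivanov and Viola (2024) obtain influence $O(|B|\log^2K/K)$ with polynomially small bias and extend it to biased product laws. These functions are fixed in advance, whereas ours depends on the law. For dependent inputs, Graham and Grimmett (2006) and Koehler et al. (2023) prove *lower* bounds on influence under monotonicity or mixing conditions. We know of no earlier construction for arbitrary dependence.

**Borrowed techniques.** Our formula has the Ajtai–Linial shape, with independently sampled leaves as in Valiant (1984). That the absence of sparse cuts forces exponential concentration goes back to Gromov and Milman (1983). Accumulating sparse cuts into a balanced one is standard in graph partitioning (Leighton and Rao, 1999). The main new step is to show that concentration of subset sums alone makes the formula resilient against all small coalitions.

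## B Published results used

**Maximal inequality** (Rudin, 1987, Theorem 7.4). Let $\omega$ be a finite measure on $\mathbb R$ and $\lambda>0$. Outside a set of $t$ of Lebesgue measure at most $6\omega(\mathbb R)/\lambda$, we have $\omega[t-r,t+r]\le\lambda r$ for all $r>0$. Taking $\lambda=25/W$ shows that thresholds satisfying (2) exist, since $6W/25<W/4$.

**Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Theorem 12.5). Suppose a class of sets has at most $\Pi$ traces on any $n$ points. With probability at least $1-8\Pi e^{-n\varepsilon^2/32}$, all its frequencies in an i.i.d. sample of size $n$ are within $\varepsilon$ of their probabilities.

**Influential coordinates** (Bourgain et al., 1992). Let $g:[0,1]^m\to\{0,1\}$ be Borel with mean $p$ under Lebesgue measure. For some coordinate, $g$ is nonconstant along a random line in that direction with probability at least $c_0\,p(1-p)\ln m/m$, where $c_0>0$ is absolute.

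**Influential coalitions** (Chattopadhyay and Gurumukhani, 2026, Corollary 3.2). For each $\eta>0$ there is $C_\eta$ with the following property. For every Borel $g:[0,1]^K\to\{0,1\}$, some coalition of size at most $C_\eta K/\sqrt{\log K}$ can force one fixed value of $g$ with probability at least $1-\eta$, when the other coordinates are independent and uniform.

## C Proof of the cut lemma

All $o(1)$ terms are uniform in $\mu$, and $K_0$ is large enough for every estimate below. Call $B$ *small* if $1\le|B|\le\sigma K$. Put $\tau=50\sigma=1/(200d^2)$ and

$$p_T(z)=\frac1K\sum_{i\in T}z_i,\qquad p=p_{[K]},\qquad q(z,z')=\frac1K\sum_iz_iz_i'.$$

Suppose no vote satisfies (1). We construct a formula that does.

*Step 1: subset sums concentrate.* Fix $T$. Let $m$ be a median of $p_T$, let $G(t)=\mu\{p_T>t\}$, and put $\theta_0=2^{-2d-1}\ge1/(8K^2)$. We claim that for $t_0\ge m$,

$$G(t_0+14\sigma)\le\max\{G(t_0)/2,\ \theta_0\}.$$

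Suppose not. Apply the maximal inequality to the law of $p_T$ restricted to $(t_0,\infty)$, with $\lambda=G(t_0)/(2\sigma)$. The exceptional set has measure at most $12\sigma$, so it misses some $t\in(t_0+\sigma,t_0+14\sigma)$. The vote $f=\mathbf 1\{p_T>t\}$ has $\theta(f)=G(t)>\max\{G(t_0)/2,\theta_0\}$. A small $B$ can change it only where $|p_T-t|\le|B|/K\le\sigma$, and there $p_T>t_0$. Hence $I_B(f)\le\lambda|B|/K\le\kappa|B|\theta(f)$, a contradiction.

The lower tail is handled in the same way, using the votes $\mathbf 1\{p_T\ge t\}$. Iterating gives $\mu\{|p_T-m|>14j\sigma\}\le2^{-j}$ for $0\le j\le2d$. Thus $\mathbb E|p_T-m|\le28\sigma+4^{-d}\le29\sigma$. The hypothesis on the marginals now places $m$ within $30\sigma$ of $|T|/(2K)$. Therefore

$$\mu\Big\{\Big|p_T-\frac{|T|}{2K}\Big|>j\tau\Big\}\le2^{-j}\qquad(T\subseteq[K],\ j=0,\dots,2d).\tag{4}$$

*Step 2: typical points and the random formula.* Let $\mathcal G=\{z:|p(z)-\frac12|\le2d\tau\}$, so that $\mu(\mathcal G^c)\le4^{-d}$. For real $p$ with $|p-\frac12|\le3d\tau$,

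$$|(2p)^d-1|\le4d\,|p-\tfrac12|\le0.06.\tag{5}$$

This range contains $p(z^{B\to0})$ and $p(z^{B\to1})$ whenever $z\in\mathcal G$ and $B$ is small.

Fix $z\in\mathcal G$ and apply (4) with $T=\{i:z_i=1\}$ and $j=2d$. Outside a set of $z'$ of measure at most $4^{-d}$, we get $q(z,z')\le\frac14+3d\tau$, and hence

$$q(z,z')^d\le1.07\cdot4^{-d}.\tag{6}$$

For every $z'$ we still have $q(z,z')^d\le p(z)^d\le1.06\cdot2^{-d}$.

A *term* is the AND of $d$ coordinates drawn independently and uniformly from $[K]$. It accepts $z$ with probability $p(z)^d$, and accepts both $z$ and $z'$ with probability $q(z,z')^d$. A *block* is the OR of $N=d2^d$ independent terms. Let $f$ be the AND of $Q=\lceil e^d\rceil$ independent blocks $g_1,\dots,g_Q$. It is nondecreasing and has $QNd\le K^3$ leaves.

A block rejects $z$ with probability $\rho(p(z))$, where $\rho(p)=(1-p^d)^N$. In the range of (5), $\ln\rho(p)=-d(2p)^d+o(1)$ and

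$$|\rho'(p)|=\rho(p)\,\frac{d^2(2p)^d}{p(1-p^d)}\le2.2\,d^2\rho(p).$$

Consequently, in that range,

$$|\ln\{Q\rho(p)\}|\le4d^2|p-\tfrac12|+o(1),\qquad Q|\rho'(p)|\le3d^2e^{4d^2|p-1/2|}.\tag{7}$$

Note that $4d^2\tau=0.02$. From here on, probabilities and expectations refer to the random formula.

*Step 3: the formula is balanced.* By (4), at least half of $\mu$ has $|p(z)-\frac12|\le\tau$. For such $z$, (7) gives $\mathbb P\{f(z)=1\}=(1-\rho(p(z)))^Q\in[\frac14,\frac12]$. So $\mathbb E\,\mu\{f=1\}\in[\frac18,\frac34]$.

If $z,z'\in\mathcal G$ satisfy (6), a block rejects both with probability

$$\{1-p(z)^d-p(z')^d+q(z,z')^d\}^N\le e^{-1.8d}.$$

Thus $\operatorname{Cov}(g_1(z),g_1(z'))\le e^{-1.8d}$. The blocks are independent and $t\mapsto t^Q$ is increasing and $Q$-Lipschitz on $[0,1]$, so $\operatorname{Cov}(f(z),f(z'))\le Qe^{-1.8d}=o(1)$. The remaining pairs have $\mu\otimes\mu$-measure at most $3\cdot4^{-d}$. Hence $\mu\{f=1\}$ has variance $o(1)$, and $\theta(f)\ge1/10$ with probability $1-o(1)$.

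*Step 4: no small coalition makes one block reject often.* Fix a small $B$ and a block, and reveal its terms in order. Let $E_t$ be the set of $z\in\mathcal G$ for which none of the first $t$ terms accepts $z^{B\to0}$. If $\mu(E_{t-1})>2^{-d}$, put

$$\eta_t=2^d\,\frac{\mu(E_{t-1}\setminus E_t)}{\mu(E_{t-1})},$$

and otherwise put $\eta_t=1$.

Condition on the first $t-1$ terms. In the first case, (5) gives $\mathbb E\eta_t\ge0.94$. Setting $B$ to zero cannot increase $q$, so (6) and the bound after it give

$$\mathbb E\eta_t^2\le4^d\Big(1.07\cdot4^{-d}+\frac{4^{-d}}{\mu(E_{t-1})}\cdot1.06\cdot2^{-d}\Big)\le2.13.$$

Both moment bounds are trivial in the second case. Since $\eta_t\ge0$,

$$\mathbb Ee^{-\eta_t/5}\le1-\frac{0.94}5+\frac{2.13}{50}\le e^{-0.15}.$$

If $\mu(E_N)>2^{-d}$, then $2^{-d}<\prod_t(1-2^{-d}\eta_t)$, which forces $\sum_t\eta_t<N\ln2$. By Markov's inequality this has probability at most $\exp\{N(\frac{\ln2}5-0.15)\}\le e^{-N/100}$.

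Now $N\ge dK$, while there are only $Q$ blocks and at most $(K+1)^{\sigma K}=e^{o(K)}$ small coalitions. So with probability $1-o(1)$,

$$\mu\{z\in\mathcal G:g_\ell(z^{B\to0})=0\}\le2^{-d}\le1/K\quad\text{for all }\ell\text{ and all small }B.\tag{8}$$

*Step 5: all coalitions at once.* Fix a small $B$ of size $b$, and put

$$h_\ell=\mu\{z\in\mathcal G:g_\ell(z^{B\to0})=0,\ g_\ell(z^{B\to1})=1\}.$$

Then $I_B(f)\le4^{-d}+\sum_\ell h_\ell$, and

$$\mathbb Eh_\ell=\int_{\mathcal G}\{\rho(p(z^{B\to0}))-\rho(p(z^{B\to1}))\}\,d\mu.$$

The two arguments of $\rho$ differ by $b/K$ and lie within $\tau$ of $p(z)$. Split $\mathcal G$ by the least $j\ge1$ with $|p(z)-\frac12|\le j\tau$. By (4) and (7),

$$\sum_\ell\mathbb Eh_\ell\le\frac bK\sum_{j\ge1}2^{1-j}\cdot3d^2e^{0.02(j+1)}\le\frac{7d^2b}K.$$

The variables $\min\{Kh_\ell,1\}$ are independent, lie in $[0,1]$, and have total mean at most $7d^2b$. Because $e^t\le1+2t$ on $[0,1]$, their sum exceeds $15d^2b$ with probability at most $e^{-d^2b}$. The union bound over coalitions costs $\sum_{b\ge1}K^be^{-d^2b}=o(1)$.

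Under (8) the truncation has no effect. Hence, with probability $1-o(1)$, we have $\theta(f)\ge1/10$ and

$$I_B(f)\le16d^2|B|/K\le\kappa|B|/10\le\kappa|B|\,\theta(f)$$

for every small $B$. ∎

## D Proofs of the upper bounds

Each cut's boundary is charged to the mass it removes from the zone, so the number of cuts does not matter.

**Lemma D.1.** *A step with cut $f$ multiplies $\nu(Z)$ by a factor in $[\theta(f),1-\theta(f)]$. After any sequence of steps from $(S_0^-,S_0^+)$, every $B$ satisfies*

$$\nu(\partial_BS^-\cup\partial_BS^+)\le\nu(\partial_BS_0^-\cup\partial_BS_0^+)+\kappa|B|.$$

*Proof.* The new zone is the part of $Z$ on which $f(z(u))$ takes one given value, which proves the first claim. The second is trivial if $|B|>\sigma K$, so assume $|B|\le\sigma K$.

Take $u\in\partial_BS'$ outside $\partial_BS^-\cup\partial_BS^+$. From $u^{B\to0}\in S'\subseteq S^+$ we get $u^{B\to1}\in S^+$. From $u^{B\to1}\notin S'\supseteq S^-$ we get $u^{B\to0}\notin S^-$. So $u^{B\to0}$, $u$ and $u^{B\to1}$ all lie in $Z$, with $f(z(u^{B\to0}))=0$ and $f(z(u^{B\to1}))=1$. In particular, $B$ can change $f$ at $z(u)$.

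The step therefore adds boundary mass at most $\nu(Z)I_B(f)\le\kappa|B|\theta(f)\nu(Z)$. This is at most $\kappa|B|$ times the decrease in $\nu(Z)$, and the decreases sum to at most one. ∎

**Proof of Theorem 4.1.** For $K<K_0$, let $F(u)$ be the distribution function of $U_1$ evaluated at $u_1$. Otherwise let $\nu$ be the law of $U$, so $\gamma=0$. Fix one choice of medians and cut for each pair $(S^-,S^+)$ that can arise.

For $\beta\in(0,1)$, start from $(\emptyset,[0,1]^K)$ and bisect forever, replacing $S^-$ exactly when $\nu(S')\le\beta$. Throughout, $\nu(S^-)\le\beta<\nu(S^+)$. The zone's mass stays positive and tends to zero. The increasing union $S_\beta$ of the sets $S^-$ is therefore a lower set of measure $\beta$.

Every point of $\partial_BS_\beta$ lies in $\partial_BS^-$ from some step on. Fatou's lemma and Lemma D.1 give $\nu(\partial_BS_\beta)\le\kappa|B|$. Hence

$$\mathbb P\{U^{B\to1}\in S_\beta\}\ge\beta-\kappa|B|,\qquad\mathbb P\{U^{B\to0}\in S_\beta\}\le\beta+\kappa|B|.$$

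The runs for $\beta<\beta'$ coincide until a step with $\beta<\nu(S')\le\beta'$. Such a step must occur because the zone's mass tends to zero. It follows that $S_\beta\subseteq S'\subseteq S_{\beta'}$.

Define $F(u)=\inf\{\beta\in\mathbb Q\cap(0,1):u\in S_\beta\}$, with $\inf\emptyset=1$. Then $F$ is Borel and nondecreasing, and $S_\beta\subseteq\{F\le t\}\subseteq S_{\beta'}$ for rational $\beta<t<\beta'$. Let $\beta,\beta'\to t$. ∎

**Proof of Theorem 4.2.** Condition (3) gives $1/n\le\varepsilon$, so $k/n\le1-\alpha+2\varepsilon\le1-\alpha/2$.

*Step 1: one event covers all transcripts.* Since $2\kappa\ge1/K$, Lemmas 3.1 and D.1 show that the rule makes $O(K^2\log K)$ steps, of which $O(\log K)$ use formulas. Any output $S$ is thus specified by $O(K^4)$ bits and $O(K^4)$ real thresholds. Each threshold is compared with one coordinate or with the mean, and so splits $n$ points in at most $n+1$ ways.

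Consider the class of all sets

$$\{u:u^{B\to0}\in S\},\qquad\{u:u^{B\to1}\in S\},\qquad\{u:u_i\le t\},$$

with $S$ of this description and $B,i,t$ arbitrary. It has $(n+1)^{O(K^4)}$ traces on $n$ points. Apply the Vapnik–Chervonenkis inequality to the clean samples of $s(X,Y)$ and of each $s(X,y)$. By (3), with probability at least $1-\delta$, all these frequencies are accurate to $\varepsilon$.

Work on this event, and fix $|B|\le A$ and an admissible transcript. Honest empirical atoms are at most $1/K+2\varepsilon\le2/K$, so no honest node is overwritten. The first two kinds of sets ignore the coordinates in $B$. Their frequencies in the screened transcript therefore equal their clean frequencies.

*Step 2: stability.* By (2) and Lemma D.1, $\nu(\partial_BS)\le\Gamma$. Hence $\nu_1(\partial_BS)$ and $\nu_2(\partial_BS)$ are at most $2\Gamma$. The set $\partial_BS$ is the difference of two nested members of the class, so

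$$\frac1M\sum_y\mathbb P\{s(X,y)\in\partial_BS\}\le2\Gamma+2\varepsilon\le3\Gamma.$$

*Step 3: coverage from below.* We claim $\nu_1\{u^{B\to1}\in S\}\ge k/n$. If $S=S_0^+$, this holds because at least $k$ means are at most $\hat q$, and $B$ raises a mean by at most $A/K\le W/4$. Otherwise $\nu_1(S)>k/n+2\Gamma$, and we subtract $\nu_1(\partial_BS)\le2\Gamma$. Thus $\underline c_B\ge k/n-\varepsilon\ge1-\alpha$.

*Step 4: coverage from above.* Initially $\nu_1(S_0^-)\le k/n$, so $\nu_1(S^-)\le k/n+2\Gamma$ throughout. At termination $\nu_1(Z)\le4\kappa$. Adding the boundary gives $\nu_1\{u^{B\to0}\in S\}\le k/n+4\Gamma+4\kappa$. Since $3\varepsilon\le\kappa\le\Gamma$,

$$\overline c_B\le1-\alpha+3\varepsilon+4\Gamma+4\kappa\le1-\alpha+9\Gamma.$$

*Step 5: width.* Every $w$ has $|\bar w-\bar w_{\mathcal H}|\le A/K\le W/4$. By monotonicity of order statistics, $|\hat q-R_{(k)}|\le W/4$ as well. Requirement (ii) now follows from $S_0^-\subseteq S\subseteq S_0^+$ and $|t^\pm-\hat q|\le W/2$. ∎

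## E Proofs of the lower bounds

Each construction specifies the law of $U$. To realize it, give the candidates independent score vectors with that law and draw $Y$ independently.

**Proof of Theorem 4.3, part 1.** We arrange the scores in levels that a random coalition shifts by exactly $A$.

Put $\ell=2A+\lceil KW\rceil\le K$. A *low* score is uniform on $[0,\frac1{2K}]$ and a *high* score is uniform on $[1-\frac1{2K},1]$. At *level* $j$, a uniformly random $j$-subset $T$ of the nodes receives high scores and the rest receive low scores, all independently. Then $|\bar U-j/K|<\frac1{2K}$ almost surely. With probability $1-\alpha/4$ draw the level uniformly from $\{0,\dots,A-1\}$. Otherwise draw it uniformly from $\{0,\dots,\ell-1\}$.

By Markov's inequality, with probability at least $1/2$ no more than $n\alpha/2$ calibration examples have level $A$ or above. In that case the all-honest cutoff satisfies $R_{(k)}<(A-\frac12)/K$. Since $\delta<1/2$, some sample has this property and also satisfies (i) and (ii). Its truthful transcript is admissible for every $B$. Fix the resulting $\phi$, and let $\psi(j)$ be the mean of $\phi(U)$ at level $j$.

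Requirement (ii) with $B=\emptyset$ gives $\psi(j)=0$ for $j\ge\ell-A$. Requirement (i) gives $1-\alpha\le\frac1A\sum_{j<A}\psi(j)+\alpha/4$, so $\sum_{j<A}\psi(j)\ge3A/8$.

Draw a uniform $A$-subset $B$ and put $J=|T\setminus B|$. Let $U^-$ and $U^+$ be $U$ with the scores in $B$ redrawn low and high, respectively. Given $J=j$, symmetry shows that they have the laws of levels $j$ and $j+A$. Therefore

$$\Delta\ge\mathbb E_B(\overline c_B-\underline c_B)\ge\mathbb E|\phi(U^-)-\phi(U^+)|\ge\sum_j\mathbb P\{J=j\}\,|\psi(j)-\psi(j+A)|.$$

To bound $\mathbb P\{J=j\}$, suppose for a moment that the level were uniform on $\{0,\dots,K\}$. Then $T$ could be generated by including each node independently with one uniformly drawn probability, and $J$ would be uniform on $\{0,\dots,K-A\}$. This shows that

$$\sum_{i=j}^{j+A}\mathbb P\{J=j\mid\text{level }i\}=\frac{K+1}{K-A+1}\ge1.$$

Under our law, it follows that $\mathbb P\{J=j\}\ge\alpha/(4\ell)$ for $0\le j<\ell-A$. Telescoping gives

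$$\Delta\ge\frac\alpha{4\ell}\sum_{j<\ell-A}\{\psi(j)-\psi(j+A)\}=\frac\alpha{4\ell}\sum_{j<A}\psi(j)\ge\frac{3\alpha A}{32\ell}\ge\frac{\alpha A}{11(3A+KW)}.\qquad∎$$

**Proof of parts 2 and 3.** Let $U$ be uniform on $[0,1]^K$. Fix a truthful transcript whose region $S$ satisfies (i) for all $|B|\le A$.

For part 2 we may assume $\Delta\le\alpha/2$. Then $p=\mathbb P\{U\in S\}$ satisfies $p(1-p)\ge\alpha/4$. Split the nodes into $m=\lceil K/A\rceil$ groups of size at most $A$. Identify each group's cube with $[0,1]$ by a measure-preserving Borel isomorphism. By Bourgain et al., some group $B$ has $\overline c_B-\underline c_B\ge c_0\alpha\ln m/(4m)$, and $K/A\le m\le2K/A$.

For part 3, some coalition within the budget forces one value of $\mathbf 1_S$ with probability at least $1-\eta$. Forcing $0$ would give $\underline c_B\le\eta<1-\alpha$. So it forces $1$, and $\overline c_B\ge1-\eta$. ∎

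**Proof of Corollary 4.4.** In the stated range, $11(3A+KW)\le20KW$ and $\log_2^2K\le1/W$. Apply Theorem 4.3(1) and Theorem 4.2. ∎

**Proof of Proposition 4.5.** Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[0,1]$. Let $U$ be a uniformly random permutation of the increasing vector $u(\xi)=((r-1+\xi_r)/K)_{r\in[K]}$. Its marginals are uniform. For the given set $S$, define

$$E_r=\{u(\xi_1,\dots,\xi_{r-1},1,\dots,1)\in S\},\qquad D_r=\{u(0,\dots,0,\xi_{r+1},\dots,\xi_K)\in S\}.$$

Then $E_r\subseteq\{U\in S\}\subseteq D_r$. The events $E_r$ and $D_r$ are also independent, so $\mathbb P(E_r)\,\mathbb P(D_r^c)=0$.

Suppose node 1 holds rank $r$. If it reports $1$, the sorted reports dominate the vector defining $E_r$, so acceptance implies $E_r$. If it reports $0$, they are dominated by the vector defining $D_r$, so $D_r$ implies acceptance.

Thus $1-\alpha\le K^{-1}\sum_r\mathbb P(E_r)$, and at most $\alpha K$ ranks have $\mathbb P(E_r)=0$. For those ranks, $\mathbb P(D_r^c)\le\mathbb P\{U\notin S\}\le\alpha$. For all other ranks, $\mathbb P(D_r^c)=0$. Hence $1-\overline c_{\{1\}}\le K^{-1}\sum_r\mathbb P(D_r^c)\le\alpha^2$. ∎
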